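\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A\arabic{proposition}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The trace class threshold of the Normal-Gamma Gibbs sampler\\
is the threshold for convergence in a bounded number of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Khare proved that the two-block Gibbs sampler for the Normal-Gamma
shrinkage model is trace class exactly when the shape parameter $a$ exceeds
$1/2$. Their result concerns a fixed data set and gives no convergence rate.
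We show that the same threshold governs the sampler when the sample size $n$
and the number of predictors $p\le n$ grow together. We cover $0<a\le1$, where
the prior is not log-concave unless $a=1$, and the error variance is unknown.
The data enter only through the smallest eigenvalue $\lambda$ of the
correlation matrix of the standardized predictors and the response. If
$\lambda$ is bounded away from zero, the two-block sampler converges in total
variation in a number of iterations that is bounded in $n$ and $p$ if and only
if $a>1/2$. For large $n$ this number lies between $1/(2a-1)-1$ and
$2/(2a-1)+1$, whereas the three-block sampler needs at least order $\log n$
iterations. We also determine how much collinearity the samplers tolerate. For
$1/2\le a<1$ there is a sharp critical value of $\lambda$, an explicit multiple
of $n^{1/2-a}$ (of $1/\log n$ if $a=1/2$). Above it the spectral gap is bounded
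below, and below it the gap can be smaller than every power of $n$. For $a<1/2$
the gap can be exponentially small even for well-conditioned data.
\end{abstract}

\tableofcontents

\section{Introduction}

Continuous shrinkage priors are a standard tool for regression with many
predictors, and their posteriors are usually explored by Gibbs sampling. Much
is known about whether these samplers converge geometrically on a fixed data
set. Much less is known about how many iterations they need in large problems,
especially when the prior is not log-concave. We study this question for the
Normal-Gamma model of Griffin and Brown \cite{GB}:
\begin{equation}\label{model}
\begin{aligned}
Y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n),&
\beta\mid\sigma^2,\tau&\sim N_p(0,\sigma^2D_\tau),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),&
\tau_j&\overset{\text{iid}}{\sim}\text{Gamma}(a,b).
\end{aligned}
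\end{equation}
Here $D_\tau=\mathrm{diag}(\tau)$, and $0<a\le1$, $b>0$, $\alpha\ge0$ and
$\xi>0$ are fixed. The case $a=1$ is the Bayesian lasso \cite{PC}. For $a<1$
the prior is more peaked at zero and is not log-concave.

Three Markov chains on $(\beta,\sigma^2)$ have been considered for the
posterior $\pi$.
\begin{itemize}
\item The three-block chain $\tilde\Phi$ draws $\tau$, $\beta$ and $\sigma^2$
in turn from their full conditionals.
\item The two-block chain $\Phi$, built by the method of \cite{RSKZ}, draws
$\tau$ given $(\beta,\sigma^2)$ and then the pair $(\beta,\sigma^2)$ given
$\tau$.
\item The Haar PX-DA sandwich chain $\Phi^*$ \cite{HM,ZK} randomly rescales
$\tau$ between the two draws of $\Phi$.
\end{itemize}
We write $\tilde K$, $K$ and $K^*$ for their Markov operators, with norms taken
on the mean-zero functions in $L^2(\pi)$. Pal and Khare \cite{PK} proved that
$\tilde\Phi$ is geometrically ergodic. Zhang and Khare \cite{ZK} showed that
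$K$ is trace class if and only if $a>1/2$ and that $\tilde K$ is never
Hilbert--Schmidt, and they recommended $\Phi$ over $\tilde\Phi$. A trace class
chain can, however, be arbitrarily slow. Their results therefore leave open how
fast $\Phi$ is, whether the value $1/2$ affects its speed, and how much is
gained by blocking.

We answer these questions for $p\le n$. The predictors are standardized, so
that every column of $X$ has squared length $n$. Put $s^2=Y^TY+2\xi$ and
\begin{equation}\label{Adef}
A=\begin{pmatrix}1&-Y^TX/(s\sqrt n)\\-X^TY/(s\sqrt n)&X^TX/n\end{pmatrix},
\qquad \lambda=\lambda_{\min}(A).
\end{equation}
Apart from a sign and the term $2\xi$, this is the uncentered correlation
matrix of the response and the predictors. Our only assumption on the data is a
lower bound on $\lambda$. The model need not be correct, the signal need not be
sparse, and the largest eigenvalue may be of order $p$, as it is when the
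predictors share a common factor. For example, $\lambda$ stays away from zero
with high probability if $\limsup p/n<1$ and the rows of $(Y,X)$ are
i.i.d.\ centered normal vectors whose correlation matrix has smallest eigenvalue
bounded below.

Theorem \ref{thm1} shows that, for $\lambda$ bounded below, $\Phi$ converges in
a \textbf{bounded number of iterations if and only if $a>1/2$}. For large $n$,
three iterations suffice for the Bayesian lasso, and five suffice for the value
$a=3/4$ used in the examples of \cite{ZK}. No warm start is needed. Theorem
\ref{thm2} bounds the convergence rate $\|K\|$ and, for $1/2\le a<1$, locates
the value of $\lambda$ at which fast convergence breaks down, including its
leading constant. For $a<1/2$ the breakdown occurs at a value of $\lambda$ that
does not tend to zero. Theorem \ref{thm3} shows that $\tilde\Phi$ breaks down
at the same place, but that it needs at least order $\log n$ iterations for
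every $a$.

We now compare these results with earlier work. Rajaratnam and Sparks \cite{RS}
showed that drift and minorization bounds for the Bayesian lasso degenerate
exponentially with the dimension. They also identified the autocorrelation of
$\sigma^2$ that drives our lower bound for $\tilde\Phi$. For $a=1$, Lee and
Zhang \cite{LZ} proved that $\Phi$ mixes from a warm start in
$O(p^2(p\log p+n\log n)^2)$ iterations, and Cui and Qin \cite{CQ} treated lasso
models with other log-concave likelihoods. These results allow $p>n$, which
ours do not, but they rely on log-concavity. We know of no earlier bound for
these chains with $a<1$ that is polynomial in $p$. For non-log-concave priors
and known $\sigma^2$, Montanari and Wu \cite{MW} and Bruna and Han \cite{BH}
designed other samplers based on the decomposition of Bauerschmidt and Bodineau
\cite{BB}. Their conditions involve the largest eigenvalue of $X^TX$ as well as
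the smallest.

We avoid the largest eigenvalue through Proposition \ref{A1}, a variance
inequality for Gaussian likelihoods with general product priors. It is a Gibbs
sampler counterpart of the criterion of Helffer \cite{He} and Ledoux \cite{Le}
for the Langevin diffusion. Related results on coordinatewise Gibbs samplers
are in \cite{Am,Ma,ALZ}. We then pass from variance bounds for tilted measures
to entropy bounds, an idea taken from work on entropic independence \cite{AJ},
and combine this with standard devices for strong data processing inequalities
\cite{PW}. The condition $a>1/2$ enters because it makes the prior density
finite at zero.

Section \ref{sec2} collects the densities that we need. Section \ref{sec3}
treats the two-block chain, Section \ref{sec4} the three-block chain, and
Section \ref{sec5} the sandwich chain. Section \ref{sec6} discusses the scope
of the results. Four auxiliary propositions are proved in the Appendix.

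\section{Form of the rescaled densities}\label{sec2}

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that
may change from line to line. They may depend on $(a,b,\alpha,\xi)$ and on the
numbers $\lambda_0$ and $u$ fixed below, but not on $n,p,X,Y$. The standard
normal density is $\phi$, and $\KL$ denotes relative entropy.

We use three standard facts; see \cite{BGL}. First, a density $e^{-U}$ on an
interval with $U''>0$ satisfies the Brascamp--Lieb inequality
$\Var F\le\E(F'^2/U'')$. Second, multiplying a density by $e^{G}$ multiplies
its Poincar\'e constant by at most $e^{\sup G-\inf G}$. Third,
\begin{equation}\label{DV}
\E_\nu G\le\KL(\nu\|\mu)+\log\E_\mu e^{G}.
\end{equation}

\paragraph{The posterior.}
Put $\theta_0=s/\sigma$, and $\theta_j=\sqrt n\beta_j/\sigma$ and $t_j=n\tau_j$
for $1\le j\le p$. The vector $\theta$ is a one-to-one function of
$(\beta,\sigma^2)$. Define
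\[
k(t)=c_nt^{a-3/2}e^{-bt/n},\qquad
g(x)=\int_0^\infty k(t)e^{-x^2/(2t)}\,dt,\qquad \ell=\log g,
\]
where $c_n$ is chosen so that $g(1)=1$. Then $g$ is proportional to the prior
density of $\theta_j$. The constant $c_n$ has a positive limit if $a<1/2$, and
\begin{equation}\label{cn}
c_n\sim\frac1{\log n}\quad(a=\tfrac12),\qquad
c_n\sim\frac{(b/n)^{a-1/2}}{\Gamma(a-1/2)}\quad(a>\tfrac12).
\end{equation}
A change of variables in \eqref{model} gives
\begin{equation}\label{post}
\pi(\theta)\propto e^{-\theta^TA\theta/2}\,\theta_0^{\,n+2\alpha-1}
\prod_{j=1}^pg(\theta_j),\qquad\theta_0>0.
\end{equation}
We need two conditional laws.
\begin{itemize}
\item Given $\theta$, the $t_j$ are independent with laws $P_{\theta_j}$, where
$P_x$ has density $k(t)e^{-x^2/(2t)}/g(x)$. We write $\E_x$ for expectation
under $P_x$, and $\nu P=\int P_x\,\nu(dx)$.
\item For $j\ge1$, the density of $\theta_j$ given the other coordinates
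$\theta_{-j}$ is $q_h(x)\propto g(x)\phi(x-h)$, where $h=((I-A)\theta)_j$.
\end{itemize}

\paragraph{The prior density.}
For $x>0$ let $\eta(x)=-x\ell'(x)=x^2\E_x(1/t)$, and put $\eps=\eta(1)$. Since
$\eps=c_n\int t^{a-5/2}e^{-bt/n-1/(2t)}dt$, we have
\[
\eps\asymp c_n,\qquad \eps\to\max(1-2a,0)<1.
\]
Under the prior, $\log|\theta_j|$ is a sum of two independent variables with
log-concave densities. Its density is therefore log-concave, which says that
$\eta$ is nondecreasing. Also, by its characteristic function, $\theta_j$ is a
difference of two independent $\text{Gamma}(a,r)$ variables with
$r=\sqrt{2b/n}$. Hence
$g(x)\propto e^{-rx}\int_0^\infty v^{a-1}(v+x)^{a-1}e^{-2rv}dv$ is log-convex on
$(0,\infty)$, which says that $\eta(x)/x$ is nonincreasing. Consequently
\begin{equation}\label{ell}
-\eps\max(1,1/x)\le\ell'(x)\le0\quad(x>0),\qquad
0\le\ell''(x)\le\eps/x\quad(x\ge1).
\end{equation}
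The Fisher information of the family $P_x$ is $J(x)=x^2\Var_x(1/t)$.
Differentiating $\eta$ gives $x^2J=2\eta-x\eta'\le2\eta$, so
\begin{equation}\label{fisher}
\min(1,x^2)J(x)\le2\eps .
\end{equation}
If $a>1/2$, then $g(0)-1=\int k(t)(1-e^{-1/(2t)})dt\le C\eps$, and therefore
\begin{equation}\label{lip}
|\ell(x)-\ell(y)|\le C\eps(1+|x-y|)\qquad(x,y\in\mathbb R).
\end{equation}

\paragraph{The smoothed prior.}
Let $L=\log(g*\phi)$, so that $q_h$ has variance $1+L''(h)$. Explicitly,
\[
e^{L(h)}=c_n\int_0^\infty t^{a-1}(1+t)^{-1/2}e^{-bt/n-h^2/(2+2t)}\,dt .
\]
This converges locally uniformly as $n\to\infty$, and by \eqref{ell} the limit
is $1$ if $a\ge1/2$. By differentiation and dominated convergence,
$(L-L(0))/c_n$ converges locally uniformly, with two derivatives, to an even
function $\Lambda$ with
\[
\Lambda'(h)=-\frac{h}{\lim_ne^{L(h)}}
\int_0^\infty t^{a-1}(1+t)^{-3/2}e^{-h^2/(2+2t)}\,dt .
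\]
For $a<1$ this derivative is negative on $(0,\infty)$ and is
$O(h^{2a-2}+h^{-1})$ as $h\to\infty$, so it tends to zero. Hence
$d_a=\sup\Lambda''$ is positive. For $1/2\le a<1$, the substitution
$v=1/(1+t)$ gives
\begin{equation}\label{da}
d_a=\max_{h>0}\int_0^1v^{1/2-a}(1-v)^{a-1}(h^2v-1)e^{-h^2v/2}\,dv .
\end{equation}

\paragraph{An explicit start.}
Let $\nu_0$ be the law obtained by drawing $\tau$ from its prior and then
$(\beta,\sigma^2)$ from $\pi(\cdot\mid\tau)$. The marginal likelihood of $\tau$
is proportional to
\[
\det(I+D_\tau^{1/2}X^TXD_\tau^{1/2})^{-1/2}S_\tau^{-n/2-\alpha},\qquad
S_\tau=2\xi+\min_\beta\{|Y-X\beta|^2+\beta^TD_\tau^{-1}\beta\}.
\]
The determinant lies in $[1,\prod_j(1+n\tau_j)]$ by Hadamard's inequality, and
$\lambda s^2\le S_\tau\le s^2$. Comparing the prior and posterior of $\tau$, and
using data processing, we obtain
\begin{equation}\label{start}
\KL(\nu_0\|\pi)\le\frac p2\log\Big(1+\frac{na}b\Big)
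+\Big(\frac n2+\alpha\Big)\log\frac1\lambda .
\end{equation}
Note that $\lambda>0$ forces $p\le n$.

\section{Convergence of the two-block Gibbs sampler}\label{sec3}

Fix $\lambda_0\in(0,1]$. For a chain $\Psi$, let $m_n(\Psi)$ be the smallest
$m$ such that its law after $m$ iterations is within $1/4$ of $\pi$ in total
variation, for every $p$, every data set of size $n$ with
$\lambda\ge\lambda_0$, and every initial law $\nu$ with
$\KL(\nu\|\pi)\le n\log^2n$. By \eqref{start}, the start $\nu_0$ is allowed.

\begin{theorem}\label{thm1}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Let $1/2<a\le1$. For all data with $\lambda\ge\lambda_0$ and every
law $\nu$,
\begin{equation}\label{contr}
\KL(\nu K\|\pi)\le Cn^{1/2-a}(\log n)^4\,\KL(\nu\|\pi)+e^{-c\log^2n}.
\end{equation}
Moreover,
\[
\frac1{2a-1}-1\le m_n(\Phi)\le\frac2{2a-1}+1 .
\]
\item[(ii)] If $a=1/2$, then $m_n(\Phi)\ge c\log n/\log\log n$. If $a<1/2$,
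then $m_n(\Phi)\ge c\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 to 3 assume $a>1/2$ and prove the upper bounds. We reveal the $t_j$ one
at a time. Each carries only a small fraction of the information in $\theta_j$,
and the information in the single coordinates adds up to little more than that
in $\theta$. Step 4 proves the lower bounds. Put $R=\log n$.

\medskip\noindent\textbf{Step 1: the posterior given some of the $t_j$.}
Fix $S\subset\{1,\dots,p\}$ and values $t_S$, and let $\mu$ be the posterior law
of $\theta$ given $t_S$. It has the form \eqref{post}, with $g(\theta_j)$
replaced by $e^{-\theta_j^2/(2t_j)}$ for $j\in S$. In Steps 1 and 2 the index
$j$ runs over $\{1,\dots,p\}\setminus S$.

By \eqref{ell}, the function $g(\max(|x|,1))e^{-\eps x^2/2}$ is log-concave. By
\eqref{lip}, $g(x)$ is within a factor $e^{C\eps}$ of $g(\max(|x|,1))$. So every
$q_h$ has Poincar\'e constant at most $1+C\eps$. The factors belonging to
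$\theta_0$ and $\theta_S$ are log-concave, so their conditionals have
Poincar\'e constant at most $1$. Choose a constant $\delta>0$ such that
$\chi=e^{2\delta}(1+C\eps)$ satisfies $1-1/\chi\le\lambda_0/2$ for large $n$.
Proposition \ref{A1} then gives
\begin{equation}\label{AT}
\Var F\le\frac4{\lambda_0}\sum_{i=0}^p\E\,\Var(F\mid\theta_{-i})
\end{equation}
under every law proportional to $\exp\{v^T\theta+\sum_jF_j(\theta_j)\}\mu$,
where $v\in\mathbb R^{p+1}$ and the $F_j$ are continuous with $|F_j|\le\delta$.

Let $\bar\theta$ be the mean of $\mu$. Applying \eqref{AT} to $v^T\theta$ under
linear tilts, and integrating twice, gives
\begin{equation}\label{subg}
\E_\mu e^{v^T(\theta-\bar\theta)}\le e^{C|v|^2}.
\end{equation}
By \eqref{lip}, $ce^{-(x-h)^2}\le q_h(x)\le Ce^{-(x-h)^2/4}$. With
\eqref{subg}, this shows that $h=((I-A)\theta)_j$ satisfies
$\E_\mu(h-\bar\theta_j)^2\le C$. Let $\mu_j=\E_\mu q_h$ be the marginal density
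of $\theta_j$. By Jensen's inequality,
\begin{equation}\label{dens}
\mu(\theta_j\mid\theta_{-j})\le C,\qquad
\mu_j(x)\ge ce^{-2(x-\bar\theta_j)^2}.
\end{equation}

\medskip\noindent\textbf{Step 2: adding up the marginals.}
Let $\nu$ be a law with $H=\KL(\nu\|\mu)<\infty$ and marginal densities $\nu_j$.
Put $f_j=\nu_j/\mu_j$, $U_j=\log\nu_j(\theta_j)$ and
$V_j=(\theta_j-\bar\theta_j)^2$. We claim that
\begin{equation}\label{subadd}
\sum_j\E_\nu[V_j;V_j>R^2]\le CH+e^{-cR^2},\qquad
\sum_j\KL(\nu_j\|\mu_j)\le CR^2H+e^{-cR^2}.
\end{equation}

Averaging \eqref{subg} over a normal vector $v$ shows that, for a small $c$,
$\E_\mu\exp(2c\sum_{j\in B}V_j)\le2^{|B|}$ for every set $B$ of indices.
Expanding the product below therefore gives
\[
\E_\mu\exp\Big(c\sum_jV_j1\{V_j>R^2\}\Big)
\le\E_\mu\prod_j\big(1+e^{-cR^2}e^{2cV_j}\big)\le(1+2e^{-cR^2})^p .
\]
Since $p\le n=e^R$, the first claim follows from \eqref{DV}. Next,
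$\int\nu_j^{1/2}1\{\nu_j>e^{R^2}\}dx\le e^{-R^2/2}$. Integrating out one
coordinate at a time with the first bound in \eqref{dens}, we get
$\E_\mu\exp(\frac12\sum_jU_j1\{U_j>R^2\})\le(1+Ce^{-R^2/2})^p$. So the first
claim also holds with $U_j$ in place of $V_j$. By \eqref{dens},
$\log f_j\le U_j+2V_j+C$. Where $\log f_j>4R^2$, this forces
$\max(U_j,V_j)>R^2$ and $\log f_j\le4\max(U_j,V_j)$. Hence
\begin{equation}\label{large}
\sum_j\E_\nu[\log f_j;\ \log f_j>4R^2]\le CH+e^{-cR^2}.
\end{equation}

To handle moderate values of $f_j$, take $F_j$ as in Step 1. Put
$G=\sum_jF_j(\theta_j)$, let $\E_r$ denote expectation under the law
proportional to $e^{rG}\mu$, and let $W(r)=\sum_j\E_rF_j^2$ for $0\le r\le1$.
By \eqref{AT},
\[
\Var_rG\le CW(r),\qquad
W'(r)=\Cov_r\Big(G,\sum_jF_j^2\Big)\le C\delta W(r).
\]
Thus $W(r)\le CW(0)$, and $\log\E_\mu e^G\le\E_\mu G+C_1W(0)$ for a constant
$C_1$. By \eqref{DV},
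\[
\sum_j\E_\mu\big[(f_j-1)F_j-C_1F_j^2\big]\le H .
\]
By approximation this holds for measurable $F_j$ with $|F_j|\le\delta$. Taking
$F_j=\min(\delta,\frac1{2C_1})\min(f_j-1,1)$ yields
\begin{equation}\label{moderate}
\sum_j\E_\mu\min\{(f_j-1)^2,|f_j-1|\}\le CH .
\end{equation}
Finally, $\KL(\nu_j\|\mu_j)=\E_\mu(f_j\log f_j-f_j+1)$. The integrand is at most
$4R^2\min\{(f_j-1)^2,|f_j-1|\}$ where $\log f_j\le4R^2$, and at most
$f_j\log f_j$ elsewhere. So \eqref{large} and \eqref{moderate} prove the second
claim in \eqref{subadd}.

\medskip\noindent\textbf{Step 3: one iteration.}
By \eqref{subg} and \eqref{dens}, Proposition \ref{A4} applies to each $\mu_j$.
Together with \eqref{subadd} it gives, uniformly in $S$ and $t_S$,
\begin{equation}\label{onesite}
\sum_{j\notin S}\KL(\nu_jP\|\mu_jP)\le C\eps R^3\,\KL(\nu\|\mu)+e^{-cR^2}.
\end{equation}
Now let $\KL(\nu\|\pi)<\infty$, and extend $\nu$ to a law of $(\theta,t)$ by
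drawing the $t_j$ independently from $P_{\theta_j}$. Let $\nu^S$ and $\pi^S$ be
the laws of $\theta$ given $t_S$. The chain rule gives
$\E_\nu\KL(\nu^S\|\pi^S)\le\KL(\nu\|\pi)$. For $j\notin S$, the laws of $t_j$
given $t_S$ are $\nu_j^SP$ and $\pi_j^SP$. Apply the chain rule to the laws
$\nu_t,\pi_t$ of $t$, and average over the order of the coordinates. With $S_i$
a uniformly chosen set of size $i$, \eqref{onesite} gives
\[
\KL(\nu_t\|\pi_t)=\sum_{i=0}^{p-1}\frac1{p-i}\,
\E\sum_{j\notin S_i}\KL(\nu_j^{S_i}P\|\pi_j^{S_i}P)
\le(1+\log p)\big(C\eps R^3\KL(\nu\|\pi)+e^{-cR^2}\big).
\]
Drawing $\theta$ given $t$ cannot increase relative entropy, so \eqref{contr}
follows from \eqref{cn}. Iterate \eqref{contr} for
$m=\lfloor2/(2a-1)\rfloor+1$ steps. Since $m(a-1/2)>1$, an initial relative
entropy of $n\log^2n$ is reduced to $o(1)$. Pinsker's inequality gives the upper
bound on $m_n(\Phi)$.

\medskip\noindent\textbf{Step 4: lower bounds.}
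Let $0<a\le1$. Take data with
\begin{equation}\label{orth}
p=\lfloor n/2\rfloor,\qquad X^TX=nI,\qquad X^TY=0,
\end{equation}
so that $\lambda=1$, and start from $\nu_0$. Then $|\theta_1|,\dots,|\theta_p|$
evolve as independent copies of a chain $M$, which moves from $x$ to
$t\sim P_x$ and then to $|Z|\sqrt{t/(1+t)}$ with $Z\sim N(0,1)$. Both moves are
stochastically monotone. The posterior of $t_j$ is its prior multiplied by the
decreasing function $(1+t)^{-1/2}$. Hence the distribution function $G_m$ of
$|\theta_1|$ after $m$ iterations lies below the stationary one, $G$.

Let $\psi(x)=\min\{1,(2-x)_+\}$. Its means under $G$ and $G_m$ differ by
$\Delta_m=\int_1^2(G-G_m)\,dx$. The function
$v(t)=\E\psi(|Z|\sqrt{t/(1+t)})$ does not depend on $n$ and has $v'<0$. For
$1\le x\le2$ we have $P_x([1,2])\ge c\eps$ and $P_x([3,\infty))\ge c$. Since
$v(t)$ and $1/t$ both decrease,
\[
-(M\psi)'(x)=x\,\Cov_x(v(t),1/t)\ge c\eps\qquad(1\le x\le2),
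\]
and the left side is nonnegative for all $x>0$. Therefore
$\Delta_{m+1}=-\int(M\psi)'(G-G_m)\,dx\ge c\eps\Delta_m$. The posterior
probability of $t_1\le1$ is at least $c\eps$, while the prior probability of
$t_1\le2$ is $O(n^{-a})=o(\eps)$. The same integration by parts, applied to
$v$, gives $\Delta_0\ge c\eps$. Thus $\Delta_m\ge(c\eps)^{m+1}$.

Chebyshev's inequality for $p^{-1}\sum_j\psi(|\theta_j|)$ shows that the total
variation distance after $m$ iterations is at least
$1-Cn^{-1}(c\eps)^{-2m-2}$. All three lower bounds now follow from the order of
$\eps\asymp c_n$.
\end{proof}

We next let $\lambda$ tend to zero. The \emph{Stein kernel} of a density $q$ on
an interval, with mean $\bar x$, is
\[
T(x)=\frac1{q(x)}\int_x^\infty(y-\bar x)q(y)\,dy .
\]
It is nonnegative and satisfies $\E(TF')=\Cov(x,F)$ for Lipschitz $F$. In
particular $\E T$ is the variance of $q$. Let $T_h$ be the Stein kernel of
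$q_h$, and for $a<1$ define
\[
\chi_n=\max\Big\{1,\sup_h\frac{\E T_h^2}{\E T_h}\Big\},\qquad
\lambda_n^+=1-\frac1{\chi_n},\qquad
\lambda_n^-=\frac{d_ac_n}{1+d_ac_n}.
\]

\begin{theorem}\label{thm2}
Let $0<a<1$ and $0<u<1$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] For all data with $\lambda>\lambda_n^+$,
\[
\|K\|\le\frac{Cc_n}{Cc_n+\lambda-\lambda_n^+}.
\]
\item[(ii)] There are data with $\lambda\ge(1-u)\lambda_n^-$ and
$X^TX\preceq2nI$ for which $1-\|K\|\le e^{-cnc_n}$.
\item[(iii)] If $a\ge1/2$, then $\lambda_n^+\sim\lambda_n^-\sim d_ac_n$. If
$a<1/2$, then $\lim\lambda_n^->0$ and $\limsup\lambda_n^+<1$.
\end{enumerate}
\end{theorem}

For $1/2\le a<1$ the critical eigenvalue is therefore $d_ac_n$, given by
\eqref{cn} and \eqref{da}. The gap $1-\|K\|$ is bounded below uniformly over
data with $\lambda\ge(1+u)d_ac_n$. Over data with $\lambda\ge(1-u)d_ac_n$ it can
be smaller than every power of $n$. If $\lambda\ge\lambda_0$, then
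$\|K\|=O(c_n)$, so the asymptotic variance of every ergodic average is within a
factor $1+O(c_n)$ of its value under independent sampling.

\begin{proof}
We use the identity \cite{LWK}
\begin{equation}\label{gap}
1-\|K\|=\inf_f\frac{\E\,\Var(f(t)\mid\theta)}{\Var f(t)},
\end{equation}
where it suffices to consider bounded $f$.

\medskip\noindent\textbf{Part (i).}
We combine a Poincar\'e inequality with the Cram\'er--Rao bound; for a Gaussian
channel, compare \cite{KO}. The function $F(\theta)=\E(f\mid\theta)$ does not
depend on $\theta_0$ and is even in each $\theta_j$. For $\theta_j\ne0$,
$\partial_jF$ is the conditional covariance of $f$ with the score of
$P_{\theta_j}$. These scores are conditionally independent, so Bessel's
inequality and \eqref{fisher} give
\[
\sum_{j=1}^p\min(1,\theta_j^2)(\partial_jF)^2
\le2\eps\sum_{j=1}^p\frac{(\partial_jF)^2}{J(\theta_j)}
\le2\eps\,\Var(f\mid\theta).
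\]
By Proposition \ref{A1} with $\chi=\chi_n$, and then Proposition \ref{A2},
\[
\Var F\le\frac2{\lambda-\lambda_n^+}\sum_{j=1}^p\E\,\Var(F\mid\theta_{-j})
\le\frac{C\eps}{\lambda-\lambda_n^+}\,\E\,\Var(f\mid\theta).
\]
Since $\Var f=\Var F+\E\,\Var(f\mid\theta)$, part (i) follows from \eqref{gap}.

\medskip\noindent\textbf{Part (ii).}
We construct a bottleneck of the kind familiar from the Curie--Weiss model
\cite{LLP}. Put $\omega=(1-u/2)d_a$, and choose $0<z_1<z_2$ with
$\Lambda''>\omega$ on $[z_1,z_2]$. For $y\ge0$ let
\[
\Gamma_y(z)=\Lambda(z)-\omega(z-y)^2/2 .
\]
No point with $z_1\le|z|\le z_2$ maximizes $\Gamma_y$, since $\Gamma_y''>0$
there. The only maximizer of $\Gamma_0$ is $0$. Since $\Lambda'$ is bounded,
there is an $x_1$ such that all maximizers of $\Gamma_y$ exceed $z_2$ when
$y\ge x_1/2$.

Let $p=\lfloor\kappa n\rfloor$ for a small constant $\kappa>0$, and let $\one$
be the vector of $p$ ones. For $0\le x\le x_1$ take
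\[
X^TX=n'\Big(I+\frac{\one\one^T}{p\,\omega c_n}\Big)^{-1},\qquad
Y=\frac{x}{\sqrt{n'}}X\one+Y_\perp,\qquad
X^TY_\perp=0,\quad|Y_\perp|^2+2\xi=n .
\]
Here $n'\ge n$ is chosen to standardize the columns, and $n'/n\to1$. The
projection of $Y/s$ on the columns of $X$ has length at most $x_1\sqrt\kappa$.
Bounding the cross term in $\theta^TA\theta$ gives, for small $\kappa$,
\[
\lambda\ge(1-x_1\sqrt\kappa)\frac{\omega c_n}{1+\omega c_n}
\ge(1-u)\lambda_n^- .
\]

In the rest of this part, define $\theta_j,t_j,g,L$ with $n'$ in place of $n$.
This changes none of the limits in Section \ref{sec2}. Put $\rho=1/\sigma$.
Given $\rho$, the Gaussian factor in the posterior of
$(\theta_1,\dots,\theta_p)$ is a mixture of $N(z\one,I)$ over
$z\sim N(\rho x,(p\omega c_n)^{-1})$. Adjoin $z$ to the posterior. The density
of $(\rho,z)$ is then proportional to
\begin{equation}\label{rhoz}
\rho^{\,n+2\alpha-1}e^{-n\rho^2/2}
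\exp\Big\{pc_n\Big[\frac{L(z)-L(0)}{c_n}-\frac\omega2(z-\rho x)^2\Big]\Big\}.
\end{equation}
Note that $L\le L(0)$ and $pc_n\to\infty$. The integral over $z$ of the last
factor is at most $1$ for every $\rho$, and at least $e^{-Cpc_n}$ for
$\rho\le2$, where $C$ does not depend on $\kappa$. For small $\kappa$,
chi-squared tail bounds therefore give $\rho\in[1/2,2]$ with probability at
least $1-e^{-cn}$.

For such $\rho$, the bracket in \eqref{rhoz} converges to $\Gamma_{\rho x}(z)$,
locally uniformly in all arguments. By compactness, the maximum of $\Gamma_y$
over $z_1\le|z|\le z_2$ is at most $\max\Gamma_y-c$ for all $y\in[0,2x_1]$.
Laplace's method gives, uniformly in $x$,
\begin{equation}\label{barrier}
\Pr(z_1\le|z|\le z_2)\le e^{-cpc_n}.
\end{equation}
It also gives $\Pr(|z|<z_1)\to1$ if $x=0$, and $\Pr(z>z_2)\to1$ if $x=x_1$.

Given $(\rho,z)$, the $t_j$ are independent with density proportional to
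$t^{a-1}(1+t)^{-1/2}e^{-bt/n'-z^2/(2+2t)}$. This family has monotone likelihood
ratio in $|z|$. So $\Pr(t_j\le1\mid z)/c_n$ decreases in $|z|$, and it converges
to a function $w(z)$ that is strictly decreasing in $|z|$. Put
\[
N=\#\{j:t_j\le1\},\qquad N_0=pc_n\frac{w(z_1)+w(z_2)}2,\qquad
N_1=pc_n\frac{w(z_1)-w(z_2)}4,
\]
and $f=1\{N>N_0\}$. By Chernoff's bounds and \eqref{barrier},
$\Pr(|N-N_0|\le N_1)\le e^{-cpc_n}$. Also $\E f\to1$ if $x=0$, and $\E f\to0$ if
$x=x_1$. By continuity we can choose $x$ with $\E f=1/2$.

Given $\theta$, $N$ is a sum of independent Bernoulli variables. Let
$B=\{\theta:\E(N\mid\theta)>N_0\}$. By Chernoff's bounds, the conditional
probability of $N<N_0-N_1$ on $B$, and of $N>N_0+N_1$ off $B$, is at most
$e^{-cpc_n}$. Hence
$\E\,\Var(f\mid\theta)\le\Pr(f\ne1_B)\le e^{-cpc_n}$, while $\Var f=1/4$. Part
(ii) follows from \eqref{gap}.

\medskip\noindent\textbf{Part (iii).}
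If $a\ge1/2$, Proposition \ref{A3} gives $|L''(h)|\le C\eps/(1+|h|)$ and
\[
\frac{\E T_h^2}{\E T_h}=\E T_h+\frac{\Var T_h}{\E T_h}=1+L''(h)+O(\eps^2),
\]
uniformly in $h$. Since $L''/c_n\to\Lambda''$ locally uniformly, we get
$(\chi_n-1)/c_n\to d_a$. If $a<1/2$, then $c_n$ has a positive limit, and
$\chi_n$ is bounded by Proposition \ref{A2} and the last assertion of
Proposition \ref{A1}.
\end{proof}

\section{Convergence of the three-block Gibbs sampler}\label{sec4}

In this section we measure the gain from blocking. That a spectral gap passes
from a Gibbs sampler to its blocked versions is known in general; see
\cite{LWK,MH}. Part (ii) below is a two-sided bound for the present model.

\begin{theorem}\label{thm3}
Let $0<a\le1$.
\begin{enumerate}
\item[(i)] For all sufficiently large $n$, $m_n(\tilde\Phi)\ge c\log n$.
\item[(ii)] For all data with $n\ge\max(p,2)$,
$\ \frac1{10}(1-\|K\|)\le1-\|\tilde K\|\le2(1-\|K\|)$.
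\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the mechanism identified in \cite{RS}. For the data \eqref{orth}, the
chain $\tilde\Phi$ satisfies
\[
\sigma_{m+1}^2=(s^2+\sigma_m^2U_m)/V_m,\qquad
U_m\sim\chi^2_p,\quad V_m\sim\chi^2_{n+p+2\alpha},
\]
with all the $U_m,V_m$ independent. Under both $\nu_0$ and $\pi$, the variable
$s^2/\sigma^2$ is $\chi^2_{n+2\alpha}$ and is independent of $\beta/\sigma$.
Draw $(\beta,\sigma)$ from $\nu_0$ and start from $(2\beta,2\sigma)$. This adds
$O(n)$ to the relative entropy, so the start is allowed.

Let $\bar\sigma_m^2$ be the stationary solution of the same recursion started
from $\sigma^2$. Then
$\sigma_m^2-\bar\sigma_m^2=3\bar\sigma_0^2\prod_{i<m}U_i/V_i$. For
$m\le\frac14\log n$, with probability tending to one every ratio exceeds $1/4$,
and the difference exceeds $n^{-2/5}s^2/n$. But
$\bar\sigma_m^2=(s^2/n)(1+O_P(n^{-1/2}))$. So the total variation distance tends
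to one.

(ii) On the joint space, let $\Pi_\tau,\Pi_\beta,\Pi_\sigma$ be the conditional
expectations that integrate out the indicated variable, and let
$Q=\E(\cdot\mid\tau)$. For a mean-zero function $f(\beta,\sigma^2)$ of norm one,
put $f'=f-Qf$. Then
\[
\tilde Kf=\Pi_\tau(Qf+\Pi_\beta\Pi_\sigma f'),\qquad
\|f'\|^2=\langle f,(I-K)f\rangle ,
\]
and the two terms in parentheses are orthogonal. Thus
$\langle f,\tilde Kf\rangle\ge1-2\|f'\|^2$, which gives the upper bound.

For the lower bound, condition on $\tau$. The density of $\rho=1/\sigma$ is
$e^{-U}$ with $U''\ge(n-1)/\rho^2$. The normal law of $\beta$ given $\rho$ has
Fisher information $2p/\rho^2$. By the Brascamp--Lieb and Cram\'er--Rao
inequalities, every function $G(\beta)$ satisfies
\[
\Var\,\E(G\mid\rho)\le\frac{2p}{n-1}\,\E\,\Var(G\mid\rho)
\le4\,\E\,\Var(G\mid\rho).
\]
Hence $\|\Pi_\beta\Pi_\sigma f'\|^2\le\frac45\|f'\|^2$, and so
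$\|\tilde Kf\|^2\le1-\frac15(1-\|K\|)$.
\end{proof}

\section{Convergence of the sandwich Markov chain}\label{sec5}

The upper bounds for $\Phi$ carry over to the Haar PX-DA chain.

\begin{lemma}
Inequality \eqref{contr}, the upper bound on $m_n$ in Theorem \ref{thm1}, and
Theorem \ref{thm2}(i) hold with $K^*$ and $\Phi^*$ in place of $K$ and $\Phi$.
\end{lemma}

\begin{proof}
The extra step preserves the posterior of $\tau$, so it cannot increase the
quantity $\KL(\nu_t\|\pi_t)$ bounded in Step 3 of the proof of Theorem
\ref{thm1}. Also $\|K^*\|\le\|K\|$ by \cite{HM}.
\end{proof}

\section{Discussion}\label{sec6}

The results support the recommendation of \cite{ZK} and make it quantitative.
For $a>1/2$ and $\lambda$ bounded below, blocking reduces the worst-case
burn-in from at least order $\log n$ to a constant. The comparison between
$\Phi$ and $\Phi^*$ was left undecided in \cite{ZK}. Both operators are
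positive, so neither chain has smaller asymptotic variance than independent
sampling. By Theorem \ref{thm2}, when $1/2\le a<1$ and $\lambda\ge\lambda_0$ the
sandwich step can therefore improve an asymptotic variance by a factor of at
most $1+O(c_n)$. For $a<1/2$, in contrast, good conditioning does not rule out
an exponentially small gap.

The results have several limitations. They say nothing about $p>n$, where
$\lambda=0$, and Theorem \ref{thm2}(ii) shows that for $a<1$ a guarantee at such
small $\lambda$ must use more about the data. The hyperparameters are fixed, and
the sample size at which Theorem \ref{thm1}(i) takes effect grows as $a$
decreases to $1/2$. The lower bounds concern the worst case in a class of data
sets. Finally, for $a<1/2$ we have bounded the critical eigenvalue away from $0$
and $1$ but have not determined it.

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

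\begin{proposition}\label{A1}
Let $\mu(\theta)\propto e^{-\theta^TA\theta/2}\prod_{j=1}^dw_j(\theta_j)$, where
$A$ is symmetric with unit diagonal and smallest eigenvalue $\lambda$. Assume
that each $w_j$ vanishes off an open interval, is positive and continuous on it
apart from at most one integrable pole, and grows at most exponentially. Let
$\chi\ge1$, and suppose that the Stein kernel of every density proportional to
$w_j(x)\phi(x-h)$, $h\in\mathbb R$, satisfies $\E T^2\le\chi\,\E T$. If
$\gamma=\lambda-1+1/\chi>0$, then
\[
\Var_\mu F\le\frac2\gamma\sum_{j=1}^d\E_\mu\Var(F\mid\theta_{-j})
\qquad\text{for all }F\in L^2(\mu).
\]
A density with Poincar\'e constant at most $\chi$ satisfies
$\E T^2\le\chi\,\E T$. In particular, the hypothesis holds for every
log-concave $w_j$.
\end{proposition}

\begin{proof}
Let $Q_h$ be the quantile function of the density proportional to
$w_j(x)\phi(x-h)$, and let $T_h$ be its Stein kernel. Differentiating the
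distribution function in $h$ gives $\partial_hQ_h(v)=T_h(Q_h(v))$, except at the
at most one value of $h$ for which $Q_h(v)$ is the pole.

Couple two random scan Gibbs samplers for $\mu$ by using the same coordinate and
the same uniform quantile $v$. Let $\Delta$ be the difference of the two states,
and put $y=(I-A)\Delta$. The two values of $h$ at coordinate $j$ differ by
$y_j$. So updating this coordinate replaces $\Delta_j$ by $\bar Ty_j$, where
$\bar T$ is an average of $T_h(Q_h(v))$ over $h$. By Jensen's inequality and the
hypothesis, $\E(\bar T^2/\chi-\bar T)\le0$.

Put $B=A-I+I/\chi\succeq\gamma I$, and consider the quadratic form
\[
\mathcal N(\Delta)=\Delta^T(A-I)\Delta+\frac2\chi|\Delta|^2
=\Delta^TB\Delta+\frac1\chi|\Delta|^2 .
\]
It is positive definite, and $\mathcal N(\Delta)\le(2/\gamma)\Delta^TB\Delta$
because $\gamma\le1$. Since $A-I$ has zero diagonal, the terms of $\mathcal N$
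that involve $\Delta_j$ are $2\Delta_j^2/\chi-2y_j\Delta_j$. After the update,
their expectation is $2y_j^2\,\E(\bar T^2/\chi-\bar T)\le0$. Averaging over $j$,
the expected change in $\mathcal N$ is at most
\[
-\frac2d\sum_j\Big(\frac{\Delta_j^2}\chi-y_j\Delta_j\Big)
=-\frac2d\Delta^TB\Delta\le-\frac\gamma d\,\mathcal N(\Delta).
\]
Let $\mathcal G$ be the random scan operator. Since $\mu$ has finite second
moments, $\Var_\mu(\mathcal G^mF)\le C_F(1-\gamma/d)^m$ for every bounded
Lipschitz $F$. Such functions are dense and $\mathcal G$ is self-adjoint, so the
spectral theorem gives $\|\mathcal G\|\le(1-\gamma/d)^{1/2}\le1-\gamma/(2d)$ on
mean-zero functions. This is the stated inequality, because
$\langle F,(I-\mathcal G)F\rangle=d^{-1}\sum_j\E\,\Var(F\mid\theta_{-j})$.

For the last assertion, take $F'=\min(T,m)$. Then
$\E F'^2\le\E(TF')=\Cov(x,F)\le(\chi\,\E T\,\E F'^2)^{1/2}$. Let $m\to\infty$.
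\end{proof}

\begin{proposition}\label{A2}
Suppose $\eps\le1-\delta$ with $\delta>0$. There is a constant $C$, depending
only on $\delta$, such that every $q_h$ has Poincar\'e constant at most $C$, and
\[
\Var_{q_h}F\le C\int\min(1,x^2)F'(x)^2q_h(x)\,dx
\]
for every bounded even $F$ that is continuously differentiable away from zero.
\end{proposition}

\begin{proof}
By symmetry assume $h\ge0$. For $x>0$ put $w(x)=g(x)e^{hx-\max(x^2,1)/2}$.
Subtract a constant from $F$ so that $\int_1^\infty Fw=0$. By \eqref{ell},
$(\log w)''\le-\delta$ on $(1,\infty)$, and $w\ge cw(1)$ on $[1,2]$. Hence
\[
\int_1^\infty F^2w+w(1)F(1)^2\le C\int_1^\infty F'^2w .
\]
On $(0,1)$ we have $(xw)'=(1-\eta+hx)w\ge\delta w$. Integration by parts gives
\[
\delta\int_0^1F^2w\le w(1)F(1)^2+2\int_0^1x|FF'|w
\le w(1)F(1)^2+\frac\delta2\int_0^1F^2w+\frac2\delta\int_0^1x^2F'^2w .
\]
Thus $\int_0^\infty F^2w\le C\int_0^\infty\min(1,x^2)F'^2w$. Up to normalization
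and bounded factors, $w$ is both the density of $|x|$ under $q_h$ and the
restriction of $q_h$ to $(0,\infty)$. This proves the inequality for even $F$.

For a general Lipschitz $F$ it remains to treat the negative half-line. There
$q_h(x)e^{x^2/2}$ increases, so $\int_{-\infty}^xq_h\le Cq_h(x)$. Integration by
parts then gives $\int_{-\infty}^0(F-F(0))^2q_h\le C\int_{-\infty}^0F'^2q_h$.
Finally, $\int_{-\infty}^0q_h\le C\inf_{(0,1)}q_h$ by \eqref{ell}, so
$F(0)^2\int_{-\infty}^0q_h\le C\int_0^1(F^2+F'^2)q_h$.
\end{proof}

\begin{proposition}\label{A3}
If $\eps\le1/8$, then $\E(T_h-1)^2\le C\eps^2/(1+|h|)^2$ for all $h$.
\end{proposition}

\begin{proof}
Assume $h\ge0$ and put $\zeta=\eps/(1+h)$. If $h\ge2$, let $r=\ell'(h)$ and
$H(x)=\ell(x)-\ell(h)-r(x-h)$. If $h<2$, let $r=0$ and $H=\ell$. By \eqref{ell},
$|r|\le\eps$ and
\[
-2\eps(1+|x-h|)\le H(x)\le2\eps(1+|x-h|)+\eps\log^+(1/|x|).
\]
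Also $|H(x)|\le C\zeta(1+(x-h)^2)(1+\log^+(1/|x|))$. For $h\ge2$ and
$|x-h|\le h/2$ this follows from Taylor's formula and \eqref{ell}, and in the
other cases it follows from the last display.

Under $q_h$, the variable $y=x-h-r$ has density $f\phi$ with $f\propto e^H$. The
bounds above and $|e^H-1|\le|H|e^{|H|}$ give
\[
f(y)\ge ce^{-|y|},\qquad\int(f-1)^2e^{4|y|}\phi\le C\zeta^2 .
\]
In particular the mean $\bar y$ is $O(\zeta)$. The function $G=y(f-1)-\bar yf$
satisfies $\int G\phi=0$ and $\int G^2e^{2|y|}\phi\le C\zeta^2$. By the
definition of the Stein kernel,
\[
(T_h-1)f=1-f+\frac1{\phi(y)}\int_y^\infty G\phi .
\]
Apply the Cauchy--Schwarz inequality on $(y,\infty)$ if $y\ge0$, and on
$(-\infty,y)$ if $y<0$. It gives
$(\int_y^\infty G\phi)^2\le C\zeta^2e^{-2|y|}\phi(y)$. Therefore
$\E(T_h-1)^2=\int((T_h-1)f)^2f^{-1}\phi\le C\zeta^2$.
\end{proof}

\begin{proposition}\label{A4}
Let $a>1/2$ and $R=\log n$. Let $\mu$ be a density on $\mathbb R$ with mean
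$\bar x$, such that $\mu(x)\ge ce^{-2(x-\bar x)^2}$ and
$\E_\mu e^{v(x-\bar x)}\le e^{Cv^2}$ for all $v$. Then, for every law $\nu$,
\[
\KL(\nu P\|\mu P)\le C\eps R\,\KL(\nu\|\mu)
+C\eps\int_{|x-\bar x|>R}(x-\bar x)^2\,\nu(dx)+e^{-cR^2}.
\]
\end{proposition}

\begin{proof}
Let $W=[\bar x-R,\bar x+R]$, and let $\nu^W,\mu^W$ be the laws conditioned on
$W$. By convexity, and since $\mu P\ge\mu(W)\mu^WP$,
\[
\KL(\nu P\|\mu P)\le\nu(W)\KL(\nu^WP\|\mu^WP)-\log\mu(W)
+\int_{W^c}\KL(P_x\|\mu P)\,\nu(dx).
\]
The middle term is at most $e^{-cR^2}$.

For the first term, let $r_1$ and $r_2$ be the smallest and largest values of
$|x|$ on $W$. For $x\in W$ we have $P_x\ge(g(r_2)/g(r_1))P_{r_2}$, and
$g(r_2)/g(r_1)\ge1-C\eps R$ by \eqref{lip}. So on $W$ the kernel $P$ is a mixture
of a fixed law and another kernel, the latter with weight at most $C\eps R$. By
convexity and data processing, the first term is at most
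$C\eps R\,\nu(W)\KL(\nu^W\|\mu^W)$. By the chain rule this is at most
$C\eps R\,\KL(\nu\|\mu)$.

For the last term it suffices to show that $\KL(P_x\|\mu P)\le C\eps(1+d^2)$,
where $d=|x-\bar x|$. We have $\KL(P_x\|\mu P)=\E_xD(t)$ with
\[
D(t)=-\log\int e^{(x^2-y^2)/(2t)}\frac{g(x)}{g(y)}\,\mu(y)\,dy .
\]
For $t\ge1$, Jensen's inequality and \eqref{lip} give
\[
D(t)\le\frac{C+d^2+2|x|d}{2t}+C\eps(1+d).
\]
Moreover $\E_x[1/t;\,t\ge1]\le C\eps/(1+|x|)$. For $|x|\ge1$ this follows from
$\E_x(1/t)=\eta(|x|)/x^2$, and for $|x|<1$ from $P_x\le e^{1/2}P_1$ on
$[1,\infty)$. So the range $t\ge1$ contributes at most $C\eps(1+d^2)$.

For $t<1$, restrict the integral to $|y|\le\sqrt t$. The lower bound on $\mu$
gives $D(t)\le C(1+d^2+x^2)+\log(1/t)$. On $(0,1)$ the density of $P_x$ is at
most $C\eps\,t^{a-3/2}e^{-x^2/2+|x|}$. Since $a>1/2$, this range also contributes
at most $C\eps(1+d^2)$.
\end{proof}

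\end{document}
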